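# Solving Ramp-Constrained Single-Unit Commitment Problems without Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frangioni and Gentile proved that the Single-Unit Commitment problem (1UC) with ramping constraints on $n$ time instants can be solved in $O(n^3)$ time when the generating costs are convex quadratic, or convex and equally easy to minimize. Their bound includes optimal primal and dual solutions of all the associated Economic Dispatch (ED) problems. We give a simpler proof, which constructs no piecewise value functions. Cut an (ED) problem between two consecutive instants and solve the two parts separately. With ties broken lexicographically, the optimal change in output across the cut is the gap between the two partial solutions, clipped to the ramp limits. Shorter problems thus determine the solution up to an additive constant, and one univariate minimization finds that constant. For arbitrary closed convex costs, the method solves (1UC) with $O(n^3)$ arithmetic operations and $O(n^2)$ exact univariate minimizations.

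**Keywords:** *Unit Commitment, Economic Dispatch, Ramping Constraints, Dynamic Programming*

## 1 Introduction

In the Single-Unit Commitment problem (1UC) one decides, for each of $n$ time instants, whether a thermal generator is on and how much it produces. The decisions are restricted by output bounds, by minimum up- and down-times, and by *ramping constraints* on the change in output between consecutive instants. Lagrangian methods for scheduling a fleet of generators solve one such problem per unit at every iteration.

An on/off schedule is a sequence of runs separated by idle periods, so the best schedule is a shortest path once the cost of every possible run is known. The difficulty is to compute these costs. Each of them is the optimal value of a convex program in up to $n$ variables, the *Economic Dispatch* problem (ED), and there are $n(n+1)/2$ runs.

Fan, Guan and Zhai [3] handled piecewise-linear costs by constructive dynamic programming of the kind used in [2]. Frangioni and Gentile [4] treated general convex costs and time-varying data, and obtained the bound $O(n^3)$ for quadratic and similarly simple costs. They study the optimal cost of a run as a function of its last output. They show that this *value function* has linearly many pieces, update the list of pieces by a three-case sweep, and recover the outputs by a backward pass.

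The later treatments known to us retain value functions for nonlinear costs. Guan, Pan and Zhou [7] reduced the shortest path phase to $O(n^2)$ and relied on [4] for (ED). Wuijts, van den Akker and van den Broek [12] obtained large practical speedups by combining the functions of different schedules. Agarwal, Phillips and Sadri [1] gave a concise form of the value-function recursion for a related least-squares problem, and accelerated it with a search tree. Girard [6] has recently applied a value-function method for storage to ramping generators.

We prove the theorem of [4] by a different route. Every increment $p_{j+1}-p_j$ of an optimal dispatch $p$ is given by an explicit formula in the solutions of the problems to the left and to the right of that increment. Hence, if the problems are solved in order of length, each has only one unknown left when its turn comes. The formula follows from a short convexity argument, and the recursion passes two numbers from each problem to the longer ones.

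The convexity argument is classical: a constraint that is violated once it is dropped must be tight at the optimum. It underlies the methods of Theil and van de Panne [10] and of Seidel [9], and lexicographic tie-breaking is customary in that setting. A related use of subproblems appears in Gärtner and Sprecher [5], who solve tridiagonal P-matrix complementarity problems by testing candidate bases built from shorter instances. Our contribution is to apply the argument to all the cuts of a run at once, which leaves no candidates to test. We are not aware of an earlier use of the resulting recursion. The shortest path phase is that of [7].

Section 2 gives the model and states the theorem. Section 3 reduces (1UC) to the (ED) problems, and Section 4 solves them, completing the proof. Section 5 compares the argument with the value-function approach, and Section 6 concludes.

## 2 Formulation

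We use the model of [4]. At instant $t\in T=\{1,\dots,n\}$, the binary variable $x_t$ tells whether the unit is on, and $p_t$ is its output. The data are:

- output bounds $0\le l^t\le u^t$;
- start-up and shut-down limits $\bar l^t,\bar u^t\ge 0$, and ramp limits $\Delta_+^t,\Delta_-^t\ge 0$;
- closed convex costs $f^t:\mathbb R\to\mathbb R\cup\{+\infty\}$ with $f^t(0)=0$;
- minimum up- and down-times $\tau^+,\tau^-\ge 1$;
- the initial state $x_0$, the number $\tau^0$ of instants already spent in it, and the initial output $p_0\ge0$, which is zero if $x_0=0$.

Let $X$ be the set of schedules that respect the minimum up- and down-times. The cost $c(x)$ of a schedule consists of a fixed cost $c_t$ whenever $x_t=1$, and a cost $\sigma_{kh}$ for each start-up. Here $h$ is the instant of the start-up, and $k$ is the last earlier instant of $T$ at which the unit was on ($k=0$ if there is none). Costs may have either sign. Problem (1UC) is

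$$\min\ c(x)+\sum_{t\in T}f^t(p_t)\tag{1}$$

$$x\in X,\qquad l^tx_t\le p_t\le u^tx_t\qquad t\in T\tag{2}$$

$$p_{t+1}\le p_t+x_t\Delta_+^t+(1-x_t)\bar l^{t+1}\qquad 0\le t<n\tag{3}$$

$$p_t\le p_{t+1}+x_{t+1}\Delta_-^t+(1-x_{t+1})\bar u^t\qquad 0\le t<n.\tag{4}$$

Throughout, a point is *feasible* if it satisfies the constraints and has finite cost.

Put $R_t=[-\Delta_-^t,\Delta_+^t]$. Given (2), constraints (3) and (4) say that $p_{t+1}-p_t\in R_t$ if the unit stays on, that $p_{t+1}\le\bar l^{t+1}$ if it starts, and that $p_t\le\bar u^t$ if it stops. They are void if it stays off. Call a maximal interval $[h,k]\subseteq T$ during which the unit is on a *run*. For a fixed schedule the runs are independent, and the best outputs on $[h,k]$ solve

$$\min\ F(p)=\sum_{t=h}^k f^t(p_t)\tag{5}$$

$$p_t\in I_t\qquad h\le t\le k\tag{6}$$

$$p_{t+1}-p_t\in R_t\qquad h\le t<k.\tag{7}$$

Here $I_t$ is the interval $[l^t,u^t]$, further restricted at the ends of the run by two conditions:

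- the *entry condition* $p_h\le\bar l^h$, replaced by $p_1\in p_0+R_0$ if $h=1$ and $x_0=1$;
- the *exit condition* $p_k\le\bar u^k$, void if $k=n$.

This is problem $(ED_{hk})$. Its optimal value is denoted by $z_{hk}$, and is $+\infty$ if the problem is infeasible.

We count real arithmetic operations and comparisons at unit cost. General convex costs are accessed through a *line search*: given $h\le k$, numbers $s_h,\dots,s_k$ and a nonempty compact interval $J$, it returns

$$\min_{y\in J}\ \sum_{t=h}^k f^t(y+s_t)\tag{8}$$

and, if this value is finite, the least minimizer. We call the costs *simple* if they are finite-valued, a line search takes $O(k-h+1)$ time, and a one-sided derivative of any $f^t$ takes $O(1)$ time.

Convex quadratic costs $f^t(p)=A_tp^2+B_tp$ are simple. Indeed, the function in (8) is $Ay^2+By$ plus a constant, with $A=\sum A_t$ and $B=\sum(2A_ts_t+B_t)$. Its least minimizer is the projection of $-B/(2A)$ onto $J$ if $A>0$, and an endpoint of $J$ if $A=0$. The same reasoning covers the other classes for which [4] obtains the cubic bound, where sums of shifted functions, their values and derivatives, and their unconstrained minimizers are available at constant cost per operation.

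**Theorem 1.** *Let the costs $f^t$ be closed and convex.*

*(i) With $O(n^3)$ operations and at most $2n(n+1)$ line searches, one can find an optimal solution, or detect infeasibility, for (1UC) and for all the problems $(ED_{hk})$, $1\le h\le k\le n$.*

*(ii) If the costs are simple, the total time is $O(n^3)$. This includes an optimal dual solution of every feasible $(ED_{hk})$.*

## 3 Dynamic programming over the runs

Suppose that all the values $z_{hk}$ are known. As in [7], we use two states per instant. The graph has nodes $\mathrm{off}_0,\dots,\mathrm{off}_n$ and $\mathrm{on}_1,\dots,\mathrm{on}_{n+1}$, with source $\mathrm{off}_0$ and sink $\mathrm{on}_{n+1}$. Its arcs are of two kinds.

- For $1\le h\le k\le n$, the arc $(\mathrm{on}_h,\mathrm{off}_k)$ represents the run $[h,k]$ and has length $z_{hk}+\sum_{t=h}^kc_t$. Its duration is $k-h+1$, plus $\tau^0$ if $h=1$ and $x_0=1$. It is present if $k=n$ or its duration is at least $\tau^+$.
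- For $0\le k<h\le n+1$, the arc $(\mathrm{off}_k,\mathrm{on}_h)$ represents being off strictly between $k$ and $h$. It has length $\sigma_{kh}$, where $\sigma_{k,n+1}=0$. Its duration is $h-k-1$, plus $\tau^0$ if $k=0$ and $x_0=0$. It is present if $h=n+1$ or its duration is at least $\tau^-$.

If $x_0=1$, we add the arc $(\mathrm{off}_0,\mathrm{on}_1)$ with length zero, which lets the unit stay on. The other arcs leaving the source then mean an immediate shut-down, so we keep them only if $\tau^0\ge\tau^+$ and $p_0\le\bar u^0$.

Listing runs and idle periods in order identifies the source–sink paths with the schedules of $X$, except those whose immediate shut-down violates (4). The length of a path is the least cost attainable with its schedule. A shortest path, together with optimal dispatches for its runs, therefore solves (1UC), and the problem is infeasible if no path has finite length.

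The graph is acyclic and has $O(n^2)$ arcs. Using partial sums of the $c_t$, it can be built and searched in $O(n^2)$ time.

## 4 Solving the dispatch problems

A *chain problem* on $[h,k]$ is any problem of the form (5)–(7) in which the $I_t$ are compact, possibly empty, intervals.

To break ties, write $q\prec p$ if $(F(q),q_h,\dots,q_k)$ is lexicographically smaller than $(F(p),p_h,\dots,p_k)$. A feasible chain problem has a $\prec$-least feasible point. Indeed, $F$ is lower semicontinuous, so the optimal points form a nonempty compact set, on which we minimize $p_h,\dots,p_k$ in turn. We call this point *the solution*.

Let $h\le j<k$. Dropping the constraint $p_{j+1}-p_j\in R_j$ leaves two independent chain problems, on $[h,j]$ and on $[j+1,k]$. We call them the *left* and *right parts at $j$*. Both are feasible if the whole problem is. Let

$$\Pi_j(\delta)=\min\{\Delta_+^j,\ \max\{-\Delta_-^j,\ \delta\}\}$$

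be the projection of $\delta$ onto $R_j$.

**Proposition 2.** *Let $p$ be the solution of a feasible chain problem on $[h,k]$, and let $h\le j<k$. Let $(q_h,\dots,q_j)$ and $(q_{j+1},\dots,q_k)$ be the solutions of its left and right parts at $j$. Then*

$$p_{j+1}-p_j=\Pi_j(q_{j+1}-q_j).\tag{9}$$

*Proof.* Consider the relaxation obtained by dropping the $j$-th ramping constraint. Its optimal set is the product of the optimal sets of the two parts, so its $\prec$-least feasible point is $q=(q_h,\dots,q_k)$.

Put $d=p_{j+1}-p_j$ and $\delta=q_{j+1}-q_j$, and suppose that $d\ne\Pi_j(\delta)$. Since $d\in R_j$, the projection $\Pi_j(\delta)$ lies between $d$ and $\delta$. Thus $\delta\neq d$, and $\Pi_j(\delta)=d+\theta(\delta-d)$ for some $\theta\in(0,1]$. In particular $q\ne p$. As $p$ is feasible for the relaxation, $q\prec p$.

The point $r=p+\theta(q-p)$ is feasible for the relaxation by convexity, and $r_{j+1}-r_j=\Pi_j(\delta)\in R_j$. So $r$ is feasible for the chain problem. If $F(q)<F(p)$, then $F(r)<F(p)$. If $F(q)=F(p)$, then $F(r)\le F(p)$ and the first nonzero entry of $r-p=\theta(q-p)$ is negative. In both cases $r\prec p$, a contradiction. ∎

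To use (9) recursively, we need a family of problems that contains the parts of its members. For $\alpha,\beta\in\{0,1\}$, let $P_{hk}^{\alpha\beta}$ be $(ED_{hk})$ with the entry condition imposed only if $\alpha=1$, and the exit condition only if $\beta=1$. Then $(ED_{hk})=P^{11}_{hk}$, and the parts of $P^{\alpha\beta}_{hk}$ at $j$ are $P^{\alpha0}_{hj}$ and $P^{0\beta}_{j+1,k}$. Write $a^{\alpha\beta}_{hk}$ and $b^{\alpha\beta}_{hk}$ for the first and last entries of the solution of $P^{\alpha\beta}_{hk}$.

**Algorithm.** Process the problems $P^{\alpha\beta}_{hk}$ in nondecreasing order of $k-h$, each in two steps.

1. Set $s_h=0$ and
$$s_{j+1}=s_j+\Pi_j\big(a^{0\beta}_{j+1,k}-b^{\alpha0}_{hj}\big)\qquad h\le j<k.\tag{10}$$
2. Perform the line search (8) on $J=\bigcap_{t=h}^k(I_t-s_t)$. With its least minimizer $y$, return the point $p_t=y+s_t$, $h\le t\le k$, and its cost.

The problem is declared infeasible instead if one of its parts is infeasible, if $J$ is empty, or if the value (8) is infinite.

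*Proof of Theorem 1(i).* We show by induction on $k-h$ that each problem is answered correctly. Its parts are shorter, so they have been answered correctly. If $k=h$ there are no parts, and (10) is void.

Every point $(y+s_t)_t$ with $y\in J$ satisfies (6) by the definition of $J$, and (7) by (10). Hence any point returned is feasible, and an infeasible problem is declared so.

If the problem is feasible, so are its parts. By Proposition 2 its solution has the increments prescribed by (10), and so it is one of the points $(y+s_t)_t$ with $y\in J$. Among these points, $\prec$ compares first the cost and then $y$. Step 2 therefore returns the solution.

There are $2n(n+1)$ problems, and each takes $O(n)$ operations and at most one line search. Section 3 then solves (1UC). ∎

For example, take $f^t(p)=p^2-2w_tp$ with $w=(2,14,8)$, $I_t=[0,20]$ and $R_t=[-2,2]$. The one-instant solutions are $2$, $14$ and $8$. The solutions on $[1,2]$ and $[2,3]$ are $(7,9)$ and $(12,10)$. On $[1,3]$ the increments are thus $\Pi_1(12-2)=2$ and $\Pi_2(8-9)=-1$. Minimizing along $(y,y+2,y+1)$ gives $(7,9,8)$.

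*Proof of Theorem 1(ii).* For simple costs the line searches take $O(n^3)$ time in total. It remains to find a dual solution of a feasible $(ED_{hk})$ from its solution $p$ in $O(n)$ time.

We use the Karush–Kuhn–Tucker theorem [8, Section 28]. At a minimizer of a finite convex function under linear constraints, there exist multipliers satisfying the sign, complementarity and stationarity conditions. Any such multipliers are optimal for the Lagrangian dual.

For a point $y$ of a compact interval $I$, let $N_I(y)$ be the normal cone: it contains zero, the positive numbers if $y=\max I$, and the negative numbers if $y=\min I$. Give (6) and (7) the signed multipliers $\mu_t\in N_{I_t}(p_t)$ and $\lambda_t\in N_t:=N_{R_t}(p_{t+1}-p_t)$. Their positive and negative parts are the usual multipliers of an active upper and an active lower bound, respectively.

Set $\lambda_{h-1}=0$ and $N_k=\{0\}$. Stationarity reads $\lambda_t-\lambda_{t-1}\in\partial f^t(p_t)+\mu_t$, so we have to solve

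$$\lambda_t-\lambda_{t-1}\in G_t:=\partial f^t(p_t)+N_{I_t}(p_t),\qquad\lambda_t\in N_t\qquad h\le t\le k.\tag{11}$$

All these sets are closed intervals, each available in $O(1)$ time. The values of $\lambda_t$ allowed by the conditions (11) up to index $t$ form the interval

$$\Lambda_t=(\Lambda_{t-1}+G_t)\cap N_t,\qquad\Lambda_{h-1}=\{0\}.$$

Since (11) is solvable, $\Lambda_k=\{0\}$. Set $\lambda_k=0$ and, for $t=k,\dots,h$, choose

$$\lambda_{t-1}\in\Lambda_{t-1}\cap(\lambda_t-G_t),\qquad \mu_t\in N_{I_t}(p_t)\cap\big(\lambda_t-\lambda_{t-1}-\partial f^t(p_t)\big).$$

The first set is nonempty because $\lambda_t\in\Lambda_t$, and the second because $\lambda_t-\lambda_{t-1}\in G_t$. Each index takes $O(1)$ time. ∎

## 5 Comparison with the value-function approach

A value-function proof has to describe a parametric optimum, bound the number of its pieces, update the pieces, and locate a minimizer among them. These tasks remain in the concise version of [1]. In Section 4 they are all replaced by (9), and the complexity bound is a count of intervals and cuts. No backward pass is needed for the outputs either. If the numbers $a^{\alpha\beta}_{hk}$ and $b^{\alpha\beta}_{hk}$ are stored, which takes $O(n^2)$ space, then (10) regenerates any solution in linear time.

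Theorem 1 does not need the piecewise structure established in [4, Proposition 1]. That structure nevertheless follows from (9), as the case $P^{10}_{hk}$ of the next statement.

**Proposition 3.** *Let $\varphi(y)$ be the optimal value of a chain problem on $[h,k]$ with the added constraint $p_k=y$. Then $\varphi$ is convex, and the interval $Y$ where it is finite splits into at most $2(k-h)+1$ intervals. On each of them $\varphi(y)=\sum_{t=h}^kf^t(p_t(y))$, where every $p_t(y)$ is either a constant or $y$ plus a constant.*

*Proof.* A convex combination of feasible points for two values of $y$ is feasible for the same combination of these values, so $\varphi$ is convex. For $y\in Y$, fixing $p_k=y$ gives a chain problem with $I_k=\{y\}$. Let $p(y)$ be its solution, and let $\delta_j(y)$ be the gap $q_{j+1}-q_j$ in (9).

We show that $\delta_j$ is nondecreasing, by the standard lattice argument (cf. [11]). The left part at $j$ does not depend on $y$. Let $v$ and $v'$ be the solutions of the right part for $y<y'$. Their entrywise minimum and maximum are feasible for $y$ and $y'$ respectively, and have the same total cost as $v$ and $v'$. Hence the minimum is optimal for $y$, and by the tie-breaking rule it equals $v$. Thus $v\le v'$.

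As $y$ grows, each $\delta_j(y)$ therefore changes position at most twice, in the order below, inside, above $R_j$. This splits $Y$ into at most $2(k-h)+1$ intervals on which no position changes. On one of them, let $j$ be the last index with $\delta_j(y)\in R_j$, or $j=h-1$ if there is none. By (9) the increments of index greater than $j$ are constant, so $p_t(y)-y$ is constant for $t>j$. If $j\ge h$, the solutions of the two parts at $j$ together form a feasible point, which must be $p(y)$. So $p_t(y)$ is constant for $t\le j$. ∎

The recursion (10) is efficient because different runs share their subproblems, as they do in (1UC). For a single dispatch problem it still takes cubic time, and value functions are faster [1, 4]. For the same reason, it does not match the bounds for two variants of the model sketched in the closing remarks of [4]. With simple costs, it takes $O(n^4)$ rather than $O(n^3)$ if the data of a run depend on its starting instant. It takes $O(m^3)$ rather than $O(m^2n)$ if outputs use a finer grid of $m$ instants.

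## 6 Conclusions

The theorem of Frangioni and Gentile follows from one identity: each increment of the lexicographically least optimal dispatch is the clipped gap between the solutions on its two sides. The identity holds for all closed convex costs, without differentiability or strict convexity, and for time-varying bounds and asymmetric ramp limits. It reduces every dispatch problem to one line search. For simple costs, including convex quadratic ones, this solves (1UC) and yields all primal and dual dispatch solutions in $O(n^3)$ time. The gain is in the proof and in the description of the algorithm, and we make no claim about practical speed relative to [4] or [12].
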